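# On the Capacity of Relaxation Labeling Processes

Claude

*Autonomous unpublished manuscript*

**Abstract—**The strictly consistent labelings of a relaxation labeling process are interpretations onto which the process can lock. We ask how many of them a given undirected neighbor graph can carry when no object supports itself. The count is measured by the *redundancy*, the logarithm of the ratio of all labelings to strictly consistent ones. For every graph with $n$ objects and $m$ labels, the least redundancy attainable by real pairwise compatibilities is shown to equal a linear-algebraic rank of the graph, up to factors polylogarithmic in $n$ and $m$. Third-order compatibilities obey the same law. Up to such factors, symmetric compatibilities match any nonsymmetric ones with polynomially bounded integer entries, and at worst square the redundancy of arbitrary ones. Compatibilities of unbounded order can be exponentially better. With two labels, there are graphs on which they need $O(\log n)$ bits of redundancy, while orders two and three need $n^{1/2-\varepsilon}$.

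**Index Terms—**Capacity, consistency, guessing number, higher order compatibilities, minimum rank, relaxation labeling, threshold networks.

## MOTIVATION

The designer of a relaxation labeling process must decide which objects communicate, whether the compatibilities are symmetric, and how many labels each compatibility couples. Hummel and Zucker [11] gave a definition of consistency that accommodates all these choices, and proved that strictly consistent labelings are local attractors. They argued that symmetry is an unnatural restriction. They also raised the questions of what more complicated supports are worth, and of when a lower order Taylor approximation would suffice.

One of their remarks suggests a way to compare designs. If one label is erased from a strictly consistent labeling, the neighboring labels restore it by selecting the largest support. The strictly consistent labelings therefore form a code with a local decoding rule. Each codeword is an interpretation that the network can hold, and the redundancy of the code is the price of making every label follow from its context.

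We determine this price, up to polylogarithmic factors, for second- and third-order compatibilities on every graph. The main step is an inverse theorem. Compatibilities may be arbitrary real numbers, and consistency imposes only inequalities on them. Nevertheless, if many labelings are strictly consistent, then a short list of signed sums must exist from which each object can estimate its label linearly. Conversely, such a list yields compatibilities with many strictly consistent labelings. Questions about symmetry and order then become questions about rank.

## I. Introduction to the Counting Problem

Let $G$ be an undirected graph on $n\ge2$ objects, each with $m\ge2$ labels. The neighbors of $i$ form the set $N(i)$, and $i\notin N(i)$. Self-support is excluded because it can make every labeling strictly consistent.

At a labeling $(\lambda_1,\dots,\lambda_n)$, a *pairwise system* gives label $\lambda$ at object $i$ the support
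$$s_i(\lambda)=r_i(\lambda)+\sum_{j\in N(i)}r_{ij}(\lambda,\lambda_j),$$
with real coefficients. It is *symmetric* if $r_{ij}(\lambda,\lambda')=r_{ji}(\lambda',\lambda)$. A *third-order system* may also contain terms $r_{ijl}(\lambda,\lambda_j,\lambda_l)$ with $j,l\in N(i)$. In a system of *unbounded order*, $s_i(\lambda)$ is any function of $\lambda$ and the neighboring labels.

A labeling is *strictly consistent* if $s_i(\lambda_i)>s_i(\lambda)$ for every $i$ and every $\lambda\ne\lambda_i$.

*Definition 1.1:* A system whose set of strictly consistent labelings is $S$ has *redundancy*
$$R=\log\bigl(m^n/|S|\bigr).$$
The least redundancies of symmetric pairwise, pairwise, third-order, and unbounded order systems are denoted by
$$R_{\rm sym}(G,m)\ \ge\ R_2(G,m)\ \ge\ R_3(G,m)\ \ge\ R_\infty(G,m).\qquad\square$$

Logarithms are to base 2. The letters $c,C$ denote positive absolute constants, which may change from line to line.

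In a strictly consistent labeling, the labels on an independent set are determined by the remaining labels. Hence
$$R_\infty(G,m)\ge\alpha(G)\log m\ge1,\tag{1}$$
where $\alpha(G)$ is the independence number. In the other direction, a first-order term can freeze the label of an object, at a cost of $\log m$ bits.

## II. Earlier Measures of Capacity

Strictly consistent labelings of pairwise systems are the strict equilibria of polymatrix games [14]. With two labels they are the strict fixed points of threshold networks without self-loops.

With unbounded order, a set of labelings can be made strictly consistent exactly when, within that set, each label is determined by its neighbors. The largest such set defines the guessing number of Riis [15], or the storage capacity of Mazumdar [13]. It has been bounded by feedback sets [1], [15] and by information inequalities [3]. These bounds hold for every decoding rule, so they cannot detect a weakness peculiar to pairwise supports. Sharper bounds are known for monotone networks [2], but negative compatibilities fall outside that class. Constructions of Hopfield networks with exponentially many stable states [6], [10] are free to choose their graphs.

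The closest algebraic notion is the minimum rank of Haemers [9]. It is the least rank of a matrix that has unit diagonal and vanishes at distinct nonadjacent pairs. Over a finite field it characterizes scalar linear index codes [4], and Lubetzky and Stav [12] showed that it depends strongly on the field. In that theory linearity of the code is a hypothesis. Here the linear structure is deduced from the consistency inequalities. To our knowledge, no characterization of the pairwise count for general graphs was available.

## III. The Check Rank

Suppose that labels are numbers $x_j$, and that the values of some signed sums of them are fixed in advance. Object $i$ can estimate $x_i$ from its neighbors if some linear combination of these sums involves $x_i$ and depends little on the other nonneighbors.

*Definition 3.1:* A *check system* for $G$ consists of a $k\times n$ matrix $Z$ with entries in $\{0,1,-1\}$ and a real $n\times k$ matrix $Y$, such that $L=YZ$ has unit diagonal. The rows of $Z$ are its *checks*. Its *leak* and *height* are
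$$\nu=\max_i\sum_{j\notin N(i)}L_{ij}^2,\qquad \Lambda=\max\Bigl(1,\ \max_{i,l}|Y_{il}|\Bigr).$$
The *check rank* $\rho(G)$ is the minimum of $k\nu$ over all check systems. $\square$

The sum defining the leak includes $j=i$, so $\nu\ge1$. The indicator vectors of a partition into cliques give a check system with $\nu=1$. In particular, $\rho(G)\le n$. The minimum is attained, since only finitely many $Z$ are relevant, and for each of them the rows of $Y$ solve least squares problems.

## IV. Overview of Results

The definitions of Section I, including the exclusion of self-support, apply throughout.

*Theorem 4.1:* For every $G$ and $m$,
$$\frac{c\,\rho(G)}{\log^2n}\ \le\ R_2(G,m)\ \le\ C\rho(G)\,\log m\,\log(nm)\,\log n.$$

*Theorem 4.2:* Symmetric systems satisfy the following bounds.

a) If a pairwise system with integer coefficients of magnitude at most $H\ge1$ has redundancy $R$, then
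$$R_{\rm sym}(G,m)\le CR\,\log^2n\,\log m\,\log(nm)\,\log(nH).$$

b) For every $G$ and $m$,
$$R_{\rm sym}(G,m)\le C\rho(G)^2\log m\,\log(nm)\,\log n.$$

c) For fixed $G$, the ratios $R_{\rm sym}(G,m)/\log m$ and $R_2(G,m)/\log m$ converge to the same limit as $m\to\infty$.

*Theorem 4.3:* For every $G$ and $m$, we have $R_2(G,2)\le CR_3(G,m)\log n$. Consequently,
$$R_3(G,m)\ge c\,\rho(G)/\log^3n.$$

*Theorem 4.4:* There are sequences of graphs, with $n\to\infty$, on which the following hold for all $m$.

a) For any given $\varepsilon>0$, on one sequence $R_\infty\le C_\varepsilon\log n\log m$ and $R_3\ge n^{1/2-\varepsilon}$.

b) On another sequence $R_\infty\le n^{o(1)}\log m$ and $R_3\ge n^{1-o(1)}$.

Section V proves the lower bound in Theorem 4.1, and Section VI proves the upper bound. Sections VII–IX prove the other three theorems in order. Section X treats two classes of graphs.

## V. Geometric Structure of Large Sets of Consistent Labelings

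*Proposition 5.1:* If a pairwise system on $G$ has finite redundancy $R$, then $G$ has a check system with
$$k\le CR\log^2n,\qquad \nu\le C.$$
If the coefficients are integers of magnitude at most $H\ge1$, we can also ensure $\Lambda\le CH\sqrt n$.

The proof has three stages. We first scale the supports so that their coefficient vectors lie near a subspace of dimension $O(R)$. We then show that, for many objects $i$, the component outside a slightly larger subspace has a substantial $i$th coordinate. Finally, we replace the subspace by one spanned by signed sums.

We begin by reducing to two labels. Choose independently at each object a uniformly random pair of distinct labels, named $+1$ and $-1$. A uniform choice from each pair gives a uniform labeling. Hence, for some choice of pairs, the strictly consistent labelings form a set $S\subseteq\{\pm1\}^n$ of density at least $2^{-R}$. Write
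$$h_i(x)=s_i(+1)-s_i(-1)=a_i\cdot x-\theta_i.$$
Then
$$a_{ij}=0\quad(j\notin N(i)),\qquad x_ih_i(x)>0\quad(x\in S).\tag{2}$$

We use the Hanson–Wright inequality [16] in the following form. Let $x,x'$ be independent and uniform in $\{\pm1\}^n$, and let $z=x-x'$. For every real $n\times n$ matrix $Q$ and every $\tau>0$,
$$\Pr\bigl(|z^TQz-2\operatorname{tr}Q|\ge\tau\bigr)\le2\exp\Bigl(-c_0\min\Bigl\{\frac{\tau^2}{\|Q\|_F^2},\frac{\tau}{\|Q\|}\Bigr\}\Bigr).\tag{3}$$
Here $c_0>0$ is absolute, and the norms are the Frobenius and operator norms.

*Lemma 5.2:* Suppose that each of $a_1,\dots,a_e$ is at distance at least 4 from the span of the others. Then the set $F$ of points $x\in\{\pm1\}^n$ with $|a_j\cdot x-\theta_j|\le1$ for all $j\le e$ has density at most $\sqrt2\exp(-c_0e/4)$.

*Proof:* Let $A$ have rows $a_j$. The diagonal entries of $(AA^T)^{-1}$ are the inverse squares of the stated distances. Thus the singular values of $A$ satisfy $\sum\sigma_j^{-2}\le e/16$, and at least $e/2$ of them have $\sigma_j^2\ge8$. Let $Q$ project onto the corresponding right singular vectors, and let $f\ge e/2$ be its rank.

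For $x,x'\in F$ we have $8z^TQz\le\|Az\|^2\le4e$, so $z^TQz\le f$. Since $2\operatorname{tr}Q=2f$, inequality (3) bounds the squared density of $F$ by $2\exp(-c_0f)$. $\square$

*Lemma 5.3:* There are an absolute constant $\eta>0$ and an integer $d$, with $R\le d\le CR$, such that the $h_i$ can be divided by positive numbers to achieve the following.

1. For each $i$, at least $\eta|S|$ points of $S$ have $|h_i(x)|\ge1$.
2. All the $a_i$ lie within distance 4 of one subspace $U_0$ of dimension at most $d$.

*Proof:* Let $0<\eta<1/4$. Divide $h_i$ by the largest number $t_i$ for which $|h_i|\ge t_i$ on at least $\eta|S|$ points of $S$. By (2), $t_i>0$. The first assertion now holds, and $|h_i|>1$ on fewer than $\eta|S|$ points.

If the $a_i$ span a space of dimension at most $d$, we are done. Otherwise select $d$ of them that span a parallelepiped of maximum volume, and let $U_0$ be their span. Suppose that some $a_i$ is farther than 4 from $U_0$. Then each selected vector is farther than 4 from the span of the other selected vectors, since otherwise exchanging it for $a_i$ would increase the volume.

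By Markov's inequality, at least half the points of $S$ violate at most $2\eta d$ of the selected inequalities $|h_j|\le1$. Fix $\eta$ so small that the number of possible sets of violations is at most $\exp(c_0d/16)$ for every $d$. For each such set, Lemma 5.2 applies to the at least $d/2$ remaining vectors. Therefore
$$2^{-R-1}\le\sqrt2\exp(c_0d/16-c_0d/8).$$
Since $R\ge1$, this is false for $d=\lceil CR\rceil$ with $C$ large. $\square$

We keep this scaling for the rest of the section.

*Lemma 5.4:* Let $I$ be a set of $p\ge C_1d\log^2n$ objects, where $C_1$ is a sufficiently large absolute constant. There are a subset $I^*\subseteq I$ of size at least $\eta p/256$ and a $\{0,\pm1\}$-matrix with at most $Cd\log n$ rows, whose row space contains, for each $i\in I^*$, a vector $L_i$ with
$$L_{ii}=1,\qquad\sum_{j\notin N(i)}L_{ij}^2\le(320/\eta)^2.$$

*Proof:* We proceed in four steps.

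*1) Splitting the supports.* The components of the $a_i$, $i\in I$, orthogonal to $U_0$ form a matrix of squared Frobenius norm at most $16p$. Adjoin its $d$ leading right singular vectors to $U_0$, or its whole row space if its rank is smaller. This gives a subspace $U$ of dimension at most $2d$. Write
$$a_i=u_i+b_i,\qquad u_i\in U,\quad b_i\perp U.$$
Let $B$ be the $n\times n$ matrix whose $i$th row is $b_i$ for $i\in I$ and zero otherwise. Then
$$\|b_i\|\le4,\qquad\|B\|_F^2\le16p,\qquad\|B\|^2\le16p/d.\tag{4}$$

*2) Fixing the component in $U$.* Put $I(x)=\{i\in I:|h_i(x)|\ge1\}$. Its average size on $S$ is at least $\eta p$. Thus at least a fraction $\eta/2$ of $S$ satisfies
$$|I(x)|\ge\eta p/2.\tag{5}$$

Cut the real line into half-open intervals at the multiples of $1/n$ in $[-4n,4n]$. Classify the points satisfying (5) by the intervals containing $u_i\cdot x-\theta_i$, for $i\in I$. A class is determined by the position of the projection of $x$ onto $U$ relative to at most $9n^3$ hyperplanes. By the standard bound for hyperplane arrangements, there are at most $(9n^3+1)^{2d}$ classes. Some class $S'$ therefore has density at least $2^{-D}$ in the cube, where
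$$D=C_2d\log n$$
and $C_2$ does not depend on $C_1$.

At most $D$ coordinates are constant on $S'$. Let $I_1$ consist of the nonconstant coordinates in $I$. If the interval for $i$ is unbounded, it determines the sign of $h_i$, because $|b_i\cdot x|\le4\sqrt n<4n$. By (2), it then determines $x_i$. Hence
$$|u_i\cdot(x-x')|\le1/n\qquad(i\in I_1;\ x,x'\in S').\tag{6}$$

*3) The diagonal of $B$.* Let $x,x'\in S'$ and $z=x-x'$. If $i\in I$ and $z_i\ne0$, then $i\in I_1$, and (2) gives
$$z_i(a_i\cdot z)=2|h_i(x)|+2|h_i(x')|.$$
By (6), $z_i(b_i\cdot z)\ge2|h_i(x)|-2/n$. Summing,
$$z^TBz\ge2\,\#\{i\in I(x):x_i\ne x_i'\}-2.$$

Fix $x\in S'$. By Hoeffding's inequality and (5), the points of the cube that differ from $x$ on less than a quarter of $I(x)$ have density at most $\exp(-\eta p/16)$. For large $C_1$ this is at most $2^{-D-1}$. Thus, for independent uniform points of the cube,
$$\Pr(z^TBz\ge\eta p/4-2)\ge2^{-2D-1}.\tag{7}$$

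Suppose that $\operatorname{tr}B\le\eta p/16$. The event in (7) is then a deviation of at least $\eta p/16$ from $2\operatorname{tr}B$. By (3) and (4), its probability is at most
$$2\exp(-c\sqrt{pd})\le2\exp(-c\sqrt{C_1}\,d\log n),$$
which contradicts (7) for large $C_1$. So $\operatorname{tr}B>\eta p/16$.

Since $b_{ii}\le4$, at least $\eta p/128$ objects have $b_{ii}\ge\eta/32$. Let $I^*$ be those among them that lie in $I_1$. Then $|I^*|\ge\eta p/128-D\ge\eta p/256$.

*4) Passing to signed sums.* This step adapts the dissociated set argument of inverse Littlewood–Offord theory [17]. Call a set $J$ of coordinates *dissociated* if every nonzero $y\in\{0,\pm1\}^n$ supported on $J$ has $|u_i\cdot y|>1/n$ for some $i\in I_1$. By (6), two points of $S'$ that agree outside such a set are equal. Therefore $|J|\le D$.

Take $J$ maximal. For each $j\notin J$ there is a vector $y\in\{0,\pm1\}^n$, supported on $J\cup\{j\}$, with $y_j=-1$ and $|u_i\cdot y|\le1/n$ for all $i\in I_1$. Let its restriction to $J$ be column $j$ of a matrix $Z$. For $j\in J$, use the corresponding unit vector. For $i\in I^*$ define
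$$v_{ij}=\sum_{l\in J}u_{il}Z_{lj}.$$
Then $v_i$ lies in the row space of $Z$, and $|v_{ij}-u_{ij}|\le1/n$ for every $j$.

By (2), $u_{ij}=-b_{ij}$ whenever $j\notin N(i)$, including $j=i$. Since $n\ge p$ is large,
$$|v_{ii}|\ge\eta/32-1/n\ge\eta/64,\qquad\sum_{j\notin N(i)}v_{ij}^2\le25.$$
The vector $L_i=v_i/v_{ii}$ has the required properties. $\square$

*Proof of Proposition 5.1:* Start with all objects. Apply Lemma 5.4 repeatedly to those not yet served, until fewer than $C_1d\log^2n$ remain. There are $O(\log n)$ rounds, each contributing $O(d\log n)$ checks. Give each remaining object the $i$th unit vector, both as a check and as $L_i$. This proves the bounds on $k$ and $\nu$.

With integer coefficients, the unscaled $h_i$ are nonzero integers on $S$, so $t_i\ge1$. The unscaled $a_{ij}$ have magnitude at most $2H$. Hence $\|u_i\|\le\|a_i\|\le2H\sqrt n$, and the coefficients $u_{il}/v_{ii}$ have magnitude at most $CH\sqrt n$. $\square$

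## VI. Designing Compatibilities from Checks

*Proposition 6.1:* A check system with parameters $k,\nu,\Lambda$ gives
$$R_2(G,m)\le Ck\nu\log m\,\log(nm)\,\log n,$$
$$R_{\rm sym}(G,m)\le Ck\nu\log m\,\log(nm)\,\log(n\Lambda).$$

*Proof:* We may assume $k\le n$, since freezing all objects costs $n\log m$ bits. Put
$$T=\lceil\log m\rceil,\qquad K=\lceil64\nu\ln(4nT)\rceil.$$
Call two objects *strangers* if they are distinct and not neighbors.

*1) Reducing the leak.* We use a partition argument due to K. Ball (see [5]). Form the matrix with entries $L_{ij}^2/(2\nu)$ for strangers and zero elsewhere. Its row sums are at most $1/2$. In each row, add one constant to all entries so that the row sums to 1. The resulting stochastic matrix $A$ has entries at least $1/(2n)$, so its stationary distribution has $\pi_i\ge1/(2n)$.

Partition the objects into $K$ blocks, possibly empty, so as to minimize the sum of $\pi_iA_{ij}$ over distinct $i,j$ in a common block. Moving $i$ cannot lower this sum, and $\sum_j(\pi_iA_{ij}+\pi_jA_{ji})=2\pi_i$. Summing over the strangers $j$ in the block of $i$, we therefore have
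$$\sum_j(\pi_iL_{ij}^2+\pi_jL_{ji}^2)\le4\nu\pi_i/K.\tag{8}$$

Put $\gamma_i=\sqrt{\pi_i}$. For $i,j$ in a common block, set
$$M_{ij}=\begin{cases}\gamma_iL_{ij}&\text{for the first bound,}\\ \gamma_iL_{ij}+\gamma_jL_{ji}&\text{for the second bound.}\end{cases}$$
Set $M_{ij}=0$ between blocks. In both cases $M_{ii}\ge\gamma_i$. Let $E$ retain only the entries of $M$ at pairs of strangers. By (8), its $i$th row has squared norm at most $8\nu\gamma_i^2/K$.

*2) Selecting the labelings.* Represent the labels by distinct vectors $\varphi(\lambda)\in\{0,1\}^T$. A labeling becomes an $n\times T$ matrix $X$. Let $\bar X$ be its mean under the uniform distribution on labelings. The rows of $X$ are independent, so Hoeffding's inequality gives
$$\Pr\bigl(|(E(X-\bar X))_{it}|>\gamma_i/4\bigr)\le2\exp(-K/(64\nu))\le1/(2nT).$$
At least half the labelings avoid all these events. Keep those labelings.

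Classify them by the integers $\sum_{j\in V}Z_{lj}X_{jt}$, for all blocks $V$, checks $l$, and columns $t$. There are at most $(2n+1)^{kKT}$ classes. For the first choice of $M$, the product $MX$ is constant on each class.

For the second choice, also record each number
$$\sum_{j\in V}\gamma_jY_{jl}X_{jt}\in[-n\Lambda,n\Lambda]$$
to within an interval of length $1/(5k\sqrt{2n})$. The logarithm of the number of classes is then $O(kKT\log(n\Lambda))$. Since $L_{ji}=\sum_lY_{jl}Z_{li}$, the entry $(MX)_{it}$ varies by at most $\gamma_i/5$ on a class.

In either case take a largest class, choose a member $X^0$, and put $\Theta=MX^0-E\bar X$. Every member satisfies
$$|((M-E)X-\Theta)_{it}|\le\gamma_i/5+\gamma_i/4<M_{ii}/2.\tag{9}$$

*3) Defining the supports.* For $j\in N(i)$, set
$$r_{ij}(\lambda,\lambda')=-M_{ij}\,\varphi(\lambda)\cdot\varphi(\lambda'),$$
and set
$$r_i(\lambda)=\Theta_i\cdot\varphi(\lambda)-\tfrac12M_{ii}\|\varphi(\lambda)\|^2.$$
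The system is symmetric when $M$ is. Up to a term independent of $\lambda$,
$$s_i(\lambda)=-\tfrac12M_{ii}\|\varphi(\lambda)-\xi_i\|^2,\qquad \xi_i=\Bigl(\Theta_i-\sum_{j\in N(i)}M_{ij}X_j\Bigr)\Big/M_{ii}.$$
By (9), each coordinate of $\xi_i$ differs from that of $X_i$ by less than $1/2$. Thus $X_i$ is the unique nearest point of $\{0,1\}^T$, and every member of the class is strictly consistent. The redundancy is at most 1 plus the logarithm of the number of classes, which gives both bounds. $\square$

Propositions 5.1 and 6.1 together prove Theorem 4.1.

## VII. The Cost of Symmetry

*Proof of Theorem 4.2:* a) Apply the second bound of Proposition 6.1 to the check system of Proposition 5.1.

b) Take a check system with $k\nu=\rho(G)\le n$. By Proposition 6.1, it suffices to reduce its height to at most $(kn)^k$ without increasing its leak.

Let $z_j$ denote column $j$ of $Z$. Fix $i$ and put $F=\sum_{j\notin N(i)}z_jz_j^T$. This positive semidefinite matrix has integer entries of magnitude at most $n$, and its range contains $z_i\ne0$. Cramer's rule, applied to a maximal nonsingular submatrix, gives a positive integer $\delta$ and an integer vector $y$ with
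$$Fy=\delta z_i,\qquad\|y\|_\infty\le(kn)^k.$$
The integer $y\cdot z_i=y^TFy/\delta$ is positive. If $w\cdot z_i=1$, the Cauchy–Schwarz inequality gives
$$\delta^2=(w^TFy)^2\le(w^TFw)(y^TFy),$$
with equality at $w=y/(y\cdot z_i)$. This vector therefore minimizes the leak at $i$. Use it as row $i$ of $Y$.

c) We use the method of types. Fix a pairwise system with $m$ labels, strictly consistent set $S$, and finite redundancy $R$. A sequence of $T$ members of $S$ assigns to each object a word of length $T$. Classify these sequences by the letter frequencies at every object and the frequencies of letter pairs on every edge. Some class has at least $|S|^T/(T+1)^{m^2n^2}$ members.

Regard words as new labels. Let $r_i$ and $r_{ij}$ equal 1 when their arguments have the frequencies of this class, and 0 otherwise. This system is symmetric. In a member of the class, every assigned word has the greatest possible support. A different word with equal support would have the same frequencies, and hence the same original support summed over the $T$ positions. That contradicts strict consistency in the original system. So the whole class is strictly consistent.

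For $m^T\le m'<m^{T+1}$, add labels with zero coefficients. We obtain
$$R_{\rm sym}(G,m')\le TR+n\log m+m^2n^2\log(T+1).$$
Thus the upper limit of $R_{\rm sym}(G,m')/\log m'$ is at most $\inf_m R_2(G,m)/\log m$. Since $R_{\rm sym}\ge R_2$, both ratios converge to this infimum. $\square$

## VIII. Third-Order Compatibilities

A quadratic function satisfies
$$h(x)-h(x')=\nabla h\bigl((x+x')/2\bigr)\cdot(x-x').$$
Linearizing at the midpoint of two consistent labelings therefore incurs no error. We will choose a midpoint that is shared by many such pairs.

*Proof of Theorem 4.3:* Take a third-order system with redundancy $R=R_3(G,m)$ and reduce to two labels as in Section V. We obtain a set $S$ of density at least $2^{-R}$ on which $x_ih_i(x)>0$. Each $h_i$ is now a polynomial of degree at most two in the neighbors of $i$.

Let $W$ be any set of at least $8(2R+1)$ objects. Draw $x,x'$ independently and uniformly from the cube, and put
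$$I=\{i\in W:x_i\ne x'_i\}.$$
Both points lie in $S$ with probability at least $2^{-2R}$. The probability that $|I|<|W|/4$ is at most $\exp(-|W|/8)\le2^{-2R-1}$.

Condition on $I$ and on the restrictions $y,y'$ of the two points outside $I$. Their restrictions to $I$ are then $\xi$ and $-\xi$, with $\xi$ uniform. Hence there is a choice of $I,y,y'$, with $|I|\ge|W|/4$, for which
$$\{\xi\in\{\pm1\}^I:(\xi,y)\in S,\ (-\xi,y')\in S\}$$
has density at least $2^{-2R-1}$. For $i\in I$ define
$$\tilde h_i(\xi)=h_i(\xi,y)-h_i(-\xi,y').$$
The terms quadratic in $\xi$ cancel, and $\xi_i\tilde h_i(\xi)>0$ on the displayed set. The supports $s_i(\pm1)=\pm\tilde h_i$ thus form a pairwise system on the subgraph induced by $I$, with redundancy at most $2R+1$.

Start with all objects, remove $I$, and repeat. After $O(\log n)$ rounds, fewer than $8(2R+1)$ objects remain. Freeze them, and set all compatibilities between different rounds to zero. The redundancies add, giving $R_2(G,2)\le CR\log n$. Theorem 4.1 gives the second assertion. $\square$

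## IX. Compatibilities of Unbounded Order

Supports of unbounded order can compute parities. We therefore seek graphs with small rank modulo 2 and large check rank. The following is a form of the usual product bound for minimum rank that tolerates a leak.

*Lemma 9.1:* Suppose that $P_{ii}=1$, that $|P_{ij}|\le1$, and that $P_{ij}=0$ for neighbors. Then $\rho(G)\ge n/\operatorname{rank}P$.

*Proof:* For any check system, let $Q$ be the entrywise product of $L$ and $P$. Then $\operatorname{tr}Q=n$ and $\|Q\|_F^2\le n\nu$. Consequently,
$$k\operatorname{rank}P\ge\operatorname{rank}Q\ge(\operatorname{tr}Q)^2/\|Q\|_F^2\ge n/\nu.\qquad\square$$

The graphs and polynomials below are of the kind introduced by Frankl and Wilson [7] and used for index coding in [12].

*Proof of Theorem 4.4:* Let $q\ge2$ be a power of 2, let $\ell\ge1$, and put $w=q(\ell+1)-1$. The objects are the $w$-element subsets of a set of size $g$. Distinct objects $\sigma,\tau$ are neighbors when
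$$|\sigma\cap\tau|\equiv-1\pmod q.$$

By Lucas's theorem, the matrix
$$M_{\sigma\tau}=\binom{|\sigma\cap\tau|}{q-1}\bmod2$$
equals 1 on the diagonal and at neighbors, and 0 elsewhere. It counts common subsets of size $q-1$, so its rank modulo 2 is at most $\binom g{q-1}$.

Encode labelings as binary matrices $X$ with $\lceil\log m\rceil$ columns. Take a largest set of labelings on which $MX\bmod2$ is constant. Within this set each label is determined by its neighbors. Giving support 1 to the determined label and 0 to the others, we obtain
$$R_\infty(G,m)\le\lceil\log m\rceil\binom g{q-1}.\tag{10}$$

Next put
$$f(t)=\prod_{a=1}^{\ell}(t+1-aq),\qquad P_{\sigma\tau}=f(|\sigma\cap\tau|)/f(w).$$
This matrix has unit diagonal and vanishes at neighbors. For $0\le t\le w$, choose an integer $b\in[0,\ell]$ with $b\le(t+1)/q\le b+1$. Then
$$|f(t)|\le q^\ell b!\,(\ell-b)!\le q^\ell\ell!=f(w),$$
so $|P_{\sigma\tau}|\le1$. Each row of $P$ is a polynomial of degree at most $\ell$ in the indicator vector of $\tau$. Lemma 9.1 gives
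$$\rho(G)\ge n\Big/\sum_{j\le\ell}\binom gj.\tag{11}$$

For a), take $q=2$ and $g=Aw$, where $A$ is a fixed integer with $A^\varepsilon\ge3e$, and let $\ell\to\infty$. Since $n\ge A^w$, we have $g\le A\log n$. The sum in (11) is at most
$$(eg/\ell)^\ell\le(3eA)^{w/2}\le n^{1/2+\varepsilon/2}.$$

For b), take $\ell=q-1$ and $g=q^3$, and let $q\to\infty$. Then $n\ge q^{q^2-1}$. The binomial coefficient in (10) and the sum in (11) are both at most $q^{3q}=n^{o(1)}$.

In both cases, Theorem 4.3 completes the proof for sufficiently large $n$. $\square$

## X. Applications to Particular Neighbor Relations

In image problems, neighborhoods do not grow with the picture. The logarithmic factors can then be made independent of its size.

*Observation 10.1:* Let the objects be pixels, with neighbors differing by at most $d\ge1$ in each coordinate. There are disjoint blocks of $O(d^6)$ pixels such that $R_2(G,m)$ equals the sum of their check ranks, up to factors polylogarithmic in $dm$.

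*Proof:* Freezing a set $W$ of objects, and conversely fixing its labels in the most frequent way, gives
$$R_2(G-W,m)\le R_2(G,m)\le R_2(G-W,m)+|W|\log m.$$
Let $W$ consist of horizontal and vertical strips of width $d$ and period $4d(d+1)^2$. For a suitable offset,
$$|W|\le\frac{n}{2(d+1)^2}\le\alpha(G)/2.$$
By (1), the two redundancies differ by a factor of at most 2. No edges join the remaining blocks, so their redundancies add. Apply Theorem 4.1 to each block; a block with one pixel has redundancy $\log m$ and check rank 1. $\square$

By (1), a bipartite graph carries at most $2^{n/2}$ strictly consistent labelings with two labels. One might expect that doing much better requires large cliques. The low-rank matrices for generalized Kneser graphs in [8] show otherwise.

*Observation 10.2:* There are arbitrarily large triangle-free graphs with $R_{\rm sym}(G,2)=O(n^{0.92})$.

*Proof:* Let $g$ be divisible by 6. Take the subsets of size $g/2$ of a $g$-element set, and join two when their intersection is smaller than $g/6$. Three mutual neighbors would have a union larger than $g$, so there are no triangles.

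Put $f(t)=\prod_{a=g/6}^{g/2-1}(t-a)$ and $L_{\sigma\tau}=f(|\sigma\cap\tau|)/f(g/2)$. This matrix has leak 1. Expand $f$ in the binomial coefficients $\binom tj$. This writes each row of $L$ as a combination of the checks $\tau\mapsto\mathbf 1[J\subseteq\tau]$, where $|J|\le g/3$, with coefficients of magnitude at most $(2g)^g$. There are at most $2^{0.919g}$ such checks, while $n\ge2^g/(g+1)$. Apply Proposition 6.1. $\square$

## XI. Summary and Conclusions

For systems without self-support, the check rank determines the least redundancy of second- and third-order compatibilities on every undirected graph, up to polylogarithmic factors. In this sense a pairwise approximation to third-order supports always suffices. Nonsymmetry gains at most polylogarithmic factors when the coefficients are polynomially bounded integers. Supports of unbounded order can reduce the redundancy exponentially, so no bound valid for all decoding rules can describe pairwise relaxation accurately on every graph.

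These results concern the number of strictly consistent labelings. They do not say that a prescribed set of labelings can be represented, and they do not estimate basins of attraction.

Three questions remain open. We do not know whether the square in Theorem 4.2b) can be removed. We do not know whether every fixed order obeys the rank law, since the midpoint identity fails for cubic supports. Finally, Theorem 4.4 lets the graph grow. It does not decide whether $R_2$ and $R_\infty$ have the same leading term when the graph is fixed and the number of labels tends to infinity.
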